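# BOUNDING THE ERROR AT STATIONARY POINTS OF UNIVARIATE ERF NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quasi-interpolants give high-precision one-hidden-layer networks whose neurons lie on a uniform grid, share one bandwidth, and extend into a halo. Training need not preserve any of this structure. We ask how much of it is needed for univariate networks with the erf activation, whose kernel is the Gaussian.

Suppose a network has $k$ distinct nonconstant neurons with nonzero output weights and hidden weights of size $o(\sqrt k)$. We prove that, wherever these neurons lie, the tangent space of the network contains all polynomials of degree $(2-o(1))k$ up to exponentially small error. Every exact stationary point of the squared loss with such neurons therefore has training error at most $\rho^{-(2-o(1))k}$, for targets analytic and bounded in the Bernstein ellipse of parameter $\rho$. For steeper neurons, with bandwidths comparable to $\gamma$ and centers at most $h$ apart across the interval, the bound becomes $O(e^{-c/h}+e^{-c/\lambda^2})$, where $\lambda=\gamma h$.

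Examples show that the exponent $2$ is optimal for stationary points, and that the scale $\sqrt k$ and the power $\lambda^{-2}$ are optimal for tangent spaces. The results concern exact arithmetic and do not cover tanh.

## 1 INTRODUCTION

A neural surrogate is useful in scientific computing only if more capacity reliably buys more digits. Deng et al. (2026) study this requirement for one-hidden-layer multilayer perceptrons (MLPs) on an interval. They place neurons of a common bandwidth $\gamma$ on a grid of spacing $h$, add a halo of exterior neurons, and read the output weights off a quasi-interpolant. Apart from prefactors and two truncation terms, their error bound is

$$e^{-c/h}+e^{-c/\lambda^p},\qquad \lambda=\gamma h,$$

with $p=2$ for kernels of Gaussian spectral decay.

Their trained networks look very different. Bandwidths stay of order one, so $\lambda\to0$. Output weights are large, many neurons can be pruned, and the error stops falling with width. The contrast raises two questions.

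1. **Geometry.** Does geometric convergence depend on the grid, the shared bandwidth and the halo? Or does it hold for the irregular hidden layers that training produces?
2. **Plateaus.** Can the loss be stationary at a large error while many distinct neurons are in use? Or does a plateau force the redundancy seen in experiments?

We study both questions for the Gaussian kernel, one of the two kernels in their fixed-geometry experiment. The corresponding activation is erf. Our contributions are as follows.

- **Below weight scale $\sqrt k$, placement does not matter.** Any $k$ distinct active neurons with hidden weights $o(\sqrt k)$ give a tangent space as accurate as polynomials of degree $(2-o(1))k$ (Theorem 1). No spacing, separation or randomness is assumed.
- **At every scale, dense centers and comparable bandwidths suffice.** Under these two conditions the tangent space obeys the resolution and aliasing law above, without a grid or halo (Theorem 2).
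- **The bounds hold at every exact stationary point that meets these conditions.** This covers empirical losses and residual losses for linear differential equations, the latter under the hypotheses of Theorem 1. For an analytic target and bounded hidden weights, a stationary point with error $\varepsilon$ has only $O(\log(1/\varepsilon))$ distinct active neurons, whatever its width (Corollary 3).
- **We prove corresponding lower bounds.** The exponent $2$ cannot be raised for stationary points. For tangent spaces, the weight range cannot be extended to $10\sqrt k$, and aliasing cannot be removed (Theorem 5).

## 2 RELATED WORK

**Constructions with designed hidden layers.** Mhaskar (1996) proves geometric convergence of shallow networks on analytic targets, and Deng et al. (2026) give a construction aimed at floating-point arithmetic. Recent optimal Sobolev rates use prescribed or random hidden parameters (Li et al., 2026; Fu & Wang, 2026; Bi & Deng, 2026). Flat kernels with one shared bandwidth recover polynomial interpolation (Driscoll & Fornberg, 2002), and saturation at fixed $\lambda$ is classical (Maz'ya & Schmidt, 2007). Our results allow an adversary to choose each center and each bandwidth within the stated ranges.

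**Stationary points of neural networks.** Guarantees for nondegenerate stationary points typically require a width comparable to the number of samples (Nguyen & Hein, 2017). Duplicated or constant neurons can create suboptimal local minima in wide networks (Fukumizu & Amari, 2000; Ding et al., 2019). Gentile & Welper (2022) obtain algebraic approximation rates for gradient flow near initialization. Bioli et al. (2026) show that irreducible tanh networks form a manifold.

Closest to our bound on distinct neurons is Zimmermann et al. (2026). For planar ReLU students with positive output weights, they bound the number of distinct directions at a critical point by twice the teacher width. We know of no earlier geometric rate for all stationary points of a sigmoidal network with free centers, free bandwidths and a general analytic target.

**Nonlinear approximation.** For rational functions and exponential sums, stationarity forces the residual to oscillate, and this leads to error estimates (Braess, 1986; Baratchart et al., 2001). We follow that strategy. The new difficulty is that Gaussians of different widths have no common denominator and do not come from a single translation kernel.

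**Zeros of heat flows.** Our counting principle is due to Sturm (1836); see also Angenent (1988). Kalai et al. (2010) use heat flow to bound the number of zeros of Gaussian sums. Bounding zeros by complex growth is standard in nodal geometry (Donnelly & Fefferman, 1988). We apply these ideas to functionals that annihilate a tangent space.

## 3 APPROXIMATING WITH IRREGULAR HIDDEN LAYERS

We define the tangent space in Section 3.1, bound its approximation error in Section 3.2, and pass to stationary points in Section 3.3. All proofs are in Appendix A.

### 3.1 Tangent spaces and the heat equation

**Notation.** Let $\Omega=[-1,1]$, and let $\|\cdot\|_\infty$ be the uniform norm on $\Omega$. Put $\|v\|_{C^m}=\max_{i\le m}\|v^{(i)}\|_\infty$. For $\rho>1$, let $E_\rho$ be the open ellipse with foci $\pm1$ whose semiaxes sum to $\rho$. The class $\mathcal A_\rho$ consists of the functions that are holomorphic and bounded by $1$ on $E_\rho$ and real on $\Omega$.

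**Networks.** We consider

$$g(x)=a_0+\sum_{j=1}^N a_j\operatorname{erf}(w_jx+b_j).$$

Since erf is odd, we may take $w_j\ge0$. A neuron is *active* if $a_j\neq0$ and $w_j>0$. Neurons are *distinct* if their pairs $(w_j,b_j)$ differ. An active neuron has bandwidth $w_j$ and center $t_j=-b_j/w_j$.

The *tangent space* $T$ is the span of the partial derivatives of $g$ in all its parameters. It contains $g$. For any selection of $k$ distinct active neurons, relabeled $1,\dots,k$, it also contains

$$V=\operatorname{span}\big\{e^{-(w_jx+b_j)^2},\ x\,e^{-(w_jx+b_j)^2}:\ 1\le j\le k\big\}.\tag{1}$$

Theorems 1 and 2 and Corollary 3 place no restriction on the unselected neurons.

**The mechanism.** If a measure $\nu$ annihilates $V$, then

$$F(\alpha,s)=\int e^{\alpha x+sx^2}\,d\nu(x)$$

solves the heat equation $F_s=F_{\alpha\alpha}$. Each neuron gives a point where $F=F_\alpha=0$. A heat flow loses at least two real zeros at each such point, whatever the time $s$. Neurons of different bandwidths therefore contribute to a single count. A large count forces the low moments of $\nu$ to be small.

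### 3.2 Error analysis

**Theorem 1 (Arbitrary placement).** *Let $0<\eta<1$ and $M>0$. There is $\delta>0$ with the following property. Suppose $k\ge1$ distinct neurons satisfy*

$$0<w_j^2\le\delta k,\qquad |w_jb_j|\le\delta k.\tag{2}$$

*Then for every real polynomial $p$ of degree at most $(2-\eta)k$ there is $v\in V$ with*

$$\max_{z\in\mathbb C,\ |z|\le2}|p(z)-v(z)|\le e^{-Mk}\|p\|_\infty.\tag{3}$$

*Consequently, given $\rho>1$, $0<\eta<1$ and an integer $m\ge0$, there are $\delta,C>0$ such that (2) implies*

$$\operatorname{dist}_{C^m}(f,V)\le C\rho^{-(2-\eta)k}\qquad\text{for all } f\in\mathcal A_\rho.\tag{4}$$

The constants do not depend on how close the neurons are to one another. Bounded hidden weights satisfy (2) for all large $k$. Thus $\lambda\to0$ does not reduce the approximation power of the tangent space.

**Theorem 2 (Scattered centers at any scale).** *Let $\rho>1$ and $K\ge1$. There are $c,C>0$, depending only on $\rho$ and $K$, with the following property. Let $\gamma>0$ and $0<h\le1$. Suppose the selected neurons have $\gamma/K\le w_j\le\gamma$, and every closed subinterval of $\Omega$ of length $h$ contains one of their centers. With $\lambda=\gamma h$, every $f\in\mathcal A_\rho$ satisfies*

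$$\operatorname{dist}_{C^0}(f,V)\le \underbrace{Ce^{-c/h}}_{\text{resolution}}+\underbrace{Ce^{-c/\lambda^2}}_{\text{aliasing}}.\tag{5}$$

**Comparison with the quasi-interpolant.** Table 1 lists what each bound requires. Deng et al. obtain explicit coefficients. Our bounds allow far more hidden layers, but do not control coefficient sizes.

| Result | Centers | Bandwidths | Halo | Applies to |
|---|---|---|---|---|
| Deng et al. (2026) | uniform grid | equal | used | one constructed network |
| Theorem 1 | arbitrary within (2) | arbitrary within (2) | not needed | tangent spaces and stationary points |
| Theorem 2 | gaps at most $h$ | within a factor $K$ | not needed | tangent spaces and stationary points |

Table 1: Hidden-layer geometry required by each error bound.

### 3.3 Stationary points inherit the bounds

Let $\|\cdot\|_H$ be a seminorm induced by a positive semidefinite symmetric bilinear form on $C^m(\Omega)$, with $\|v\|_H\le\|v\|_{C^m}$. We take the loss to be $\|f-g\|_H^2$.

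With $m=0$, this includes the mean squared error on any sample set. After rescaling, it also includes the residual and boundary loss for a linear differential equation of order $m$ with bounded coefficients and solution $f$.

Define the decrease predicted by the undamped Gauss–Newton model:

$$\Delta=\|f-g\|_H^2-\inf_{v\in T}\|f-g-v\|_H^2.$$

**Corollary 3 (Training error).** *Let $f\in\mathcal A_\rho$, and take $\delta,C$ from (4). If $g$ contains $k$ distinct active neurons satisfying (2), then*

$$\|f-g\|_H\le\sqrt\Delta+C\rho^{-(2-\eta)k}.$$

*If instead $m=0$ and $g$ contains active neurons as in Theorem 2, the last term can be replaced by the right side of (5). At every stationary point of the loss, $\Delta=0$.*

**Plateaus force redundancy.** Suppose a stationary point has error $\varepsilon>0$ and all $|w_j|,|b_j|\le W$. By Corollary 3, its number of distinct active neurons is at most

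$$\max\left\{\frac{W^2}{\delta},\ \frac{\log(C/\varepsilon)}{(2-\eta)\log\rho}\right\}.\tag{6}$$

All other neurons can be merged or removed without changing $g$. This is an exact counterpart, for erf, of the rank saturation that Deng et al. observe for tanh.

Given a bound on the output weights, we can also control the error between samples.

**Proposition 4 (Uniform error).** *Let $g$ be a stationary point of the squared error on $n$ distinct samples of $f$ in $\Omega$. Suppose $g$ has at least $k\ge1$ distinct active neurons, $2k\le n$, and $f\in C^{2k}(\Omega)$. With $W=\max_{j\le N}|w_j|$,*

$$\|f-g\|_\infty\le\frac{4^k\|f^{(2k)}\|_\infty}{(2k)!}+\frac{(16W^2)^k\,k!}{(2k)!}\sum_{j=1}^N|a_j|.$$

For example, take $f=\sin(2\pi x)$ and $n=256$, as in Deng et al. Any exact stationary point with at least $100$ distinct active neurons, $W\le2$ and $\sum_j|a_j|\le10^{20}$ has uniform error below $10^{-16}$.

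## 4 LOWER BOUNDS

Each neuron has three parameters, so one might hope for the exponent $3$ in Corollary 3. One might also hope to drop the weight restriction, or to remove aliasing by using the full tangent space. None of these is possible.

**Theorem 5 (Limits of the guarantees).**

**(a) The exponent.** *Let $\rho>1$, let $w_1,\dots,w_k>0$ be distinct, and set $b_j=0$. There are $f\in\mathcal A_\rho$ and nonzero output weights for which this width-$k$ network is stationary for the $L^2(\Omega,dx/2)$ loss and has error at least*

$$\frac{\rho^{-2k-2}}{4k+6}.$$

**(b) The weight scale.** *For every $k\ge1$ there is a network of $k$ distinct active neurons, with $w_j=10\sqrt k$ and $|b_j|\le1$, such that $\operatorname{dist}_{C^0}(x,T)\ge1/6$.*

**(c) Aliasing.** *There is an absolute constant $C$ with the following property. Let $h=1/n$ for a positive integer $n$, and let $0<\lambda=\gamma h\le1$. A network with common bandwidth $\gamma$ and centers $\pm(j-\frac12)h$, $1\le j\le n$, satisfies*

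$$\operatorname{dist}_{C^0}(x,T)\ge h\,e^{-C/\lambda^2}.$$

Theorem 1 and part (b) locate the scale at which placement starts to matter. Well below $\sqrt k$, every hidden layer of distinct active neurons has a geometrically accurate tangent space. At $10\sqrt k$, the tangent space can miss even the identity function. Part (c) shows that on this grid, with $\lambda$ fixed, the tangent space converges at most linearly in $h$.

## 5 DISCUSSION

For univariate erf networks, geometric accuracy extends from one designed network to all exact stationary points with many distinct active neurons of moderate weight. Under those conditions a stationary point cannot have a large error on an analytic target.

Three limitations remain.

- We do not prove that training converges, or that stationary points with many distinct neurons exist for a given target. The inequality involving $\Delta$ does not need stationarity.
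- The Jacobian may be very ill-conditioned, so a small floating-point gradient need not imply a small $\Delta$.
- The proof uses the heat equation, which is specific to the Gaussian kernel. We do not know whether an analogue of Theorem 1 holds for tanh or GELU with bounded hidden weights.

## A THEORETICAL RESULTS

### A.1 Classical inputs

We use the following standard facts (Borwein & Erdélyi, 1995; Ransford, 1995; Trefethen, 2019).

- **Bernstein and Markov.** A polynomial $p$ of degree at most $n$ satisfies $|p|\le\rho^n\|p\|_\infty$ on $\overline{E_\rho}$, and $\|p'\|_\infty\le n^2\|p\|_\infty$.
- **Nikolskii.** Such a polynomial also satisfies $\|p\|_\infty\le(n+1)\|p\|_{L^2(dx/2)}$.
- **Chebyshev coefficients.** The $i$-th Chebyshev coefficient of $f\in\mathcal A_\rho$ has modulus at most $2\rho^{-i}$.
- **Jensen.** Let $G$ be entire, with $|G|\le1$ on $|z|\le R$ and $|G(0)|\ge e^{-L}$. For $0<\tau<1$, it has at most $L/\log(1/\tau)$ zeros in $|z|\le\tau R$.
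- **Two constants.** Let $I\subset(0,1)$ be a closed interval of positive length. There is $\omega>0$ such that every entire $G$ bounded by $1$ on $|z|\le2$ satisfies $\max_{|z|=1}|G|\le(\max_I|G|)^\omega$.
- **Descartes.** For $x_1<\dots<x_n$, a nonzero real sum $\sum_i c_ie^{\alpha x_i}$ has no more real zeros, with multiplicity, than $(c_i)$ has sign changes.

### A.2 Counting double zeros

A *heat solution* is an entire function $F(\alpha,s)$ on $\mathbb C^2$ that is real on $\mathbb R^2$ and satisfies $F_s=F_{\alpha\alpha}$. A *double zero* is a point of $\mathbb R^2$ where $F=F_\alpha=0$. We first prove the form of Sturm's theorem that we need.

**Lemma 6 (Sturm count).** *Let $F\not\equiv0$ be a heat solution with $k$ distinct double zeros in the interior of $Q=[\alpha_-,\alpha_+]\times[s_0,s_1]$. Suppose the two sides $\alpha=\alpha_\pm$ of $Q$ contain $Z_{\rm side}<\infty$ zeros in total. Let $Z(s)$ count the zeros of $F(\cdot,s)$ in $[\alpha_-,\alpha_+]$, with multiplicity. Then*

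$$2k\le Z(s_0)+Z_{\rm side}.$$

*Proof.* Let $(\alpha_*,s_*)\in Q$ be a zero, and put $c_n=\partial_\alpha^nF(\alpha_*,s_*)$. Since $\partial_\alpha^i\partial_s^jF=\partial_\alpha^{i+2j}F$ and $F\not\equiv0$, some $c_n$ is nonzero. In particular, $Z(s)$ is always finite. Let $m\ge1$ be the first index with $c_m\ne0$. Taylor expansion gives, locally uniformly for $z\in\mathbb C$,

$$\lim_{t\downarrow0}t^{-m}F(\alpha_*+tz,\ s_*\pm t^2)=c_m\sum_{i+2j=m}\frac{z^i(\pm1)^j}{i!\,j!}.$$

With the minus sign the sum is $H_m(z/2)/m!$, where $H_m$ is the Hermite polynomial. It has $m$ simple real zeros. With the plus sign these zeros are rotated onto the imaginary axis, so one is real if $m$ is odd and none is real if $m$ is even.

For $s$ near $s_*$, Hurwitz's theorem gives exactly $m$ complex zeros of $F(\cdot,s)$ in a small fixed disk about $\alpha_*$. The scaling limit accounts for all of them. Nonreal zeros come in conjugate pairs, so a zero with a simple real scaling limit is real. Hence the disk contains $m$ simple real zeros just before $s_*$, and $m\bmod2$ simple real zeros just after.

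Double zeros are therefore isolated, and $Q$ contains finitely many. The count $Z$ is locally constant except at the finitely many times that carry a double zero or a side zero. Across such a time:

- each simple interior zero persists;
- each interior zero of multiplicity $m\ge2$ lowers the count by $m-(m\bmod2)\ge2$;
- each side zero raises the count by at most one.

Also $Z(s_0+)\le Z(s_0)$. Thus $0\le Z(s_1-)\le Z(s_0)-2k+Z_{\rm side}$. □

**Lemma 7 (Controlling the sides).** *For each $0<\epsilon\le\frac12$ there is $B(\epsilon)$ with the following property. Let $R,S,L>0$ and $0<\tau<1$. Suppose a heat solution satisfies*

$$|F|\le1\ \text{ on }\{|\alpha|\le2R,\ |s|\le S\},\qquad \max_{|\alpha|=R}|F(\alpha,0)|\ge e^{-L},$$

*and has $k$ distinct double zeros in $(-\epsilon R/2,\epsilon R/2)\times(0,\tau S)$. If $Z$ counts the complex zeros of $F(\cdot,0)$ in $|\alpha|\le\epsilon R$, with multiplicity, then*

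$$2k\le Z+\frac{B(\epsilon)L}{\log(1/\tau)}.$$

*Proof.* Apply the two-constants bound to $z\mapsto F(\pm Rz,0)$ with $I=[\epsilon/2,\epsilon]$. This gives points $\alpha_\pm\in\pm RI$ with $|F(\alpha_\pm,0)|\ge e^{-L/\omega}$. By Jensen's bound, each function $F(\alpha_\pm,\cdot)$ has at most $L/(\omega\log(1/\tau))$ zeros in $|s|\le\tau S$. Apply Lemma 6 to $[\alpha_-,\alpha_+]\times[0,\tau S]$, and set $B=2/\omega$. □

### A.3 Proof of Theorem 1

Put $M'=M+6$ and $A=M'+5$. Choose first $0<\epsilon<\frac12$ and then $0<\tau\le\epsilon/2$ so that

$$\frac{A+2}{\log(1/(2\epsilon))}\le\frac\eta8,\qquad \frac{B(\epsilon)A}{\log(1/\tau)}\le\frac\eta8,\qquad \tau^{\eta/4}\le e^{-M'}.\tag{7}$$

Set $\delta=\tau/5$.

**Step 1: duality.** Consider the real vector space of entire functions that are real on $\mathbb R$, normed by the maximum modulus on $|x|\le2$. By Hahn–Banach, it suffices to prove $|\Lambda p|\le e^{-Mk}\|p\|_\infty$ for every real functional $\Lambda$ of norm at most one that vanishes on $V$.

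Write $y=x/2$, and define

$$\mu_n=e^{-\tau k}\Lambda\big(y^ne^{-\tau ky^2}\big),\qquad F(\alpha,s)=e^{-3k}\sum_{i,j\ge0}\mu_{i+2j}\frac{\alpha^is^j}{i!\,j!}.$$

Then $|\mu_n|\le1$. So $F$ is a heat solution with $|F|\le1$ for $|\alpha|\le2k$ and $|s|\le k$. For real arguments,

$$F(\alpha,s)=e^{-(3+\tau)k}\Lambda\big(e^{\alpha y+(s-\tau k)y^2}\big).$$

Since $\Lambda$ vanishes on $V$, the function $F$ has double zeros at

$$(\alpha_j,s_j)=(-4w_jb_j,\ \tau k-4w_j^2),\qquad 1\le j\le k.$$

These points are distinct because the neurons are distinct and $w_j>0$. By (2), they lie in $(-\epsilon k/2,\epsilon k/2)\times(0,\tau k)$.

**Step 2: the weighted moments are small.** We claim that

$$|\mu_n|\le e^{-M'k}\qquad\text{for } n\le(2-\eta/2)k.\tag{8}$$

Suppose this fails for some $n$, and let $G(z)=F(kz,0)$. Since $n\le2k$, we have $k^n/n!\ge2^{-n}\ge e^{-2k}$. The $n$-th Taylor coefficient of $G$ therefore has modulus at least $e^{-Ak}$. Cauchy's estimate gives

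$$\max_{|z|=t}|G|\ge e^{-Ak}t^n\qquad(t>0).\tag{9}$$

Let $z_1,\dots,z_Z$ be the zeros of $G$ in $|z|\le\epsilon$. The quotient $G/\prod_i(z-z_i)$ is bounded by $1$ on $|z|=2$, and hence inside that circle. So $|G|\le(2\epsilon)^Z$ on $|z|=\epsilon$. With (9), this gives

$$(2\epsilon)^Z\ge e^{-Ak}\epsilon^n\ge e^{-(A+2)k}(2\epsilon)^n.$$

Thus $Z\le n+\eta k/8$ by (7).

By (9) at $t=1$, Lemma 7 applies with $R=S=k$ and $L=Ak$. It yields

$$2k\le Z+\eta k/8\le n+\eta k/4<2k.$$

This contradiction proves (8).

**Step 3: removing the weight.** Let $n\le(2-\eta)k$. Expanding $e^{\tau ky^2}$ gives

$$\Lambda(y^n)=e^{\tau k}\sum_{j\ge0}\frac{k^j}{j!}\,\tau^j\mu_{n+2j}.$$

Every factor $\tau^j|\mu_{n+2j}|$ is at most $e^{-M'k}$. This follows from (8) when $j\le\eta k/4$, and from (7) otherwise. Hence $|\Lambda(y^n)|\le e^{(2-M')k}$.

The disk $|x|\le2$ lies in $\overline{E_{2+\sqrt5}}$, and $(2+\sqrt5)^2<e^3$. By Bernstein's and Cauchy's inequalities, each coefficient of $p$ in powers of $y$ has modulus at most $e^{3k}\|p\|_\infty$. There are at most $2k\le e^k$ coefficients. Therefore

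$$|\Lambda p|\le e^{(6-M')k}\|p\|_\infty=e^{-Mk}\|p\|_\infty,$$

which proves (3).

**Step 4: analytic targets.** Let $p$ be the Chebyshev truncation of $f$ at degree $n=\lfloor(2-\eta/2)k\rfloor$. Then $\|p\|_\infty\le2\rho/(\rho-1)$. By Markov's inequality,

$$\|f-p\|_{C^m}\le2\sum_{i>n}i^{2m}\rho^{-i}\le C\rho^{-(2-\eta)k}.$$

Apply (3) with $\eta/2$ in place of $\eta$ and $M=2\log\rho$. Cauchy's estimate on unit disks centered in $\Omega$ gives $\|p-v\|_{C^m}\le m!\,\rho^{-2k}\|p\|_\infty$. This proves (4). □

### A.4 Proof of Theorem 2

**Lemma 8 (Local smallness).** *For $K\ge1$ there is $D=D(K)$ with the following property. Let $L,\gamma>0$ and $t\in\mathbb R$. Take more than $DL$ distinct neurons with*

$$\gamma/K\le w_j\le\gamma,\qquad |t_j-t|\le3\sqrt L/\gamma.$$

*If a compactly supported finite signed measure $\nu$ annihilates their space $V$, then*

$$\Big|\int e^{-2\gamma^2(x-t)^2}d\nu(x)\Big|\le e^{-L}\int e^{-\gamma^2(x-t)^2/(4K^2)}\,d|\nu|(x).$$

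*Proof.* We may assume $\nu\ne0$. After an affine change of variable and a rescaling of $\nu$, we have $t=0$, $\gamma=1$, and the integral on the right equals one. Put

$$F_0(\alpha,s)=\int e^{\alpha x+(s-2)x^2}d\nu,\qquad S=2-\frac1{2K^2},\qquad R=28\sqrt L.$$

For $|s|\le S$,

$$|F_0(\alpha,s)|\le\sup_x e^{|\alpha||x|-x^2/(4K^2)}=e^{K^2|\alpha|^2}.$$

So $F=e^{-4K^2R^2}F_0$ is a heat solution bounded by one on $\{|\alpha|\le2R,\ |s|\le S\}$.

Suppose there are $k$ neurons. They give distinct double zeros $(2w_j^2t_j,\ 2-w_j^2)$. These lie in $(-R/4,R/4)\times(0,\tau S)$, where $\tau<1$ is defined by $\tau S=2-3/(4K^2)$.

If the conclusion fails, then $|F(0,0)|\ge e^{-L'}$ with $L'=(1+3136K^2)L$. Jensen's bound gives at most $L'/\log4$ zeros of $F(\cdot,0)$ in $|\alpha|\le R/2$. By the maximum principle, Lemma 7 applies with $\epsilon=\frac12$ and $L'$ in place of $L$. It gives

$$2k\le\left(\frac1{\log4}+\frac{B(1/2)}{\log(1/\tau)}\right)(1+3136K^2)L.$$

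Define $D$ so that the right side equals $2DL$. This contradicts $k>DL$. □

We now prove the theorem. Every closed subinterval of $\Omega$ of length $2\ell$ contains at least $\lfloor\ell/h\rfloor$ distinct centers. Let $\delta$ be the constant in (4) for $\eta=\frac12$ and $m=0$.

**Step 1: small bandwidth.** Suppose $\gamma^2\le\delta/(2h)$. Select $k=\lfloor1/h\rfloor\ge1/(2h)$ neurons with distinct centers in $\Omega$. Both $w_j^2$ and $|w_jb_j|$ are at most $\gamma^2\le\delta k$. Then (4) gives error at most $Ce^{-c/h}$.

**Step 2: choosing a window.** Now suppose $\gamma^2>\delta/(2h)$. Fix $0<\ell_0\le1$ such that the rectangle $|\Re z|\le1+\ell_0$, $|\Im z|\le\ell_0$ lies in $E_\rho$. Put

$$L=\min\{\ell_0^2\gamma^2,\ (D+1)^{-2}\lambda^{-2}\},\qquad \ell=\sqrt L/\gamma\le\ell_0.$$

Then $L\ge c\min\{1/h,1/\lambda^2\}$, so it suffices to prove $\operatorname{dist}_{C^0}(f,V)\le5Ke^{-L}$. This is trivial for $L<1$, so assume $L\ge1$.

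For $|t|\le1+\ell$, the window $[t-3\ell,t+3\ell]$ meets $\Omega$ in an interval of length at least $2\ell$. The number of distinct centers in it exceeds

$$\ell/h-1=\sqrt L/\lambda-1\ge(D+1)L-1\ge DL.$$

Let $\nu$ be a signed measure on $\Omega$, of total variation at most one, that annihilates $V$. Let $\varphi(x)=\gamma\sqrt{2/\pi}\,e^{-2\gamma^2x^2}$. Integrating Lemma 8 over $t$ gives

$$\int_{|t|\le1+\ell}|(\varphi*\nu)(t)|\,dt\le2\sqrt2\,Ke^{-L}.\tag{10}$$

**Step 3: deconvolving the target.** For $|t|\le1+\ell$, define

$$q(t)=\int_{-\ell}^{\ell}f(t+iy)\varphi(y)\,dy.$$

Then $|q|\le1$. For $x\in\Omega$, the quantity $\int_{|t|\le1+\ell}q(t)\varphi(t-x)\,dt$ is the integral of $f$ over a rectangle against a radial Gaussian probability density centered at $x$. The rectangle contains the disk $|z-x|\le\ell$, and the Gaussian mass outside that disk is $e^{-2L}$. By the mean value property,

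$$\Big|f(x)-\int_{|t|\le1+\ell}q(t)\varphi(t-x)\,dt\Big|\le2e^{-2L}.$$

Together with (10), this gives

$$\Big|\int f\,d\nu\Big|\le2e^{-2L}+2\sqrt2Ke^{-L}\le5Ke^{-L}.$$

Hahn–Banach duality completes the proof. □

### A.5 Stationary points

**Proof of Corollary 3.** Since $g\in T$ and $V\subset T$,

$$\|f-g\|_H^2=\Delta+\operatorname{dist}_H(f,T)^2\le\Delta+\operatorname{dist}_{C^m}(f,V)^2.$$

Apply (4) or (5). At a stationary point, $f-g$ is $H$-orthogonal to $T$, so $\Delta=0$. □

**Proof of Proposition 4.** We first show that $f-g$ has at least $2k$ distinct zeros in $\Omega$. Let $r_i=f(x_i)-g(x_i)$ at the samples $x_1<\dots<x_n$. If all $r_i$ vanish, the claim follows from $n\ge2k$.

Otherwise, $F(\alpha,s)=\sum_ir_ie^{\alpha x_i+sx_i^2}$ is a nonzero heat solution. Stationarity gives $k$ distinct double zeros $(-2w_jb_j,-w_j^2)$. Consider the rectangle $[-R,R]\times[-W^2-1,0]$. For large $R$, its interior contains these points. Its sides contain no zeros, because the first or last nonzero term of $F$ dominates there.

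By Lemma 6, $F(\cdot,-W^2-1)$ has at least $2k$ real zeros with multiplicity. By Descartes' rule, $(r_i)$ has at least $2k$ sign changes. The claim follows.

The interpolation remainder formula now gives

$$\|f-g\|_\infty\le\frac{4^k}{(2k)!}\|(f-g)^{(2k)}\|_\infty.$$

For a standard normal variable $X$, we have $e^{-u^2}=\mathbb E\,e^{i\sqrt2Xu}$. Hence, on $\mathbb R$,

$$|\operatorname{erf}^{(2k)}|\le\frac2{\sqrt\pi}\,\mathbb E|\sqrt2X|^{2k-1}=\frac{4^k(k-1)!}{\pi}\le4^kk!.$$

So $\|g^{(2k)}\|_\infty\le(4W^2)^kk!\sum_{j\ge1}|a_j|$, and the bound follows. □

### A.6 Proof of Theorem 5

**Part (a).** For nonzero output weights, $T$ is spanned by odd functions together with the $k+1$ even functions $1$ and $e^{-w_j^2x^2}$. Even polynomials of degree at most $2k+2$ form a space of dimension $k+2$. Hence some nonzero such polynomial $q$ is orthogonal to $T$.

Normalize $\|q\|_\infty=\frac12\rho^{-2k-2}$, so that $|q|\le\frac12$ on $E_\rho$. Choose nonzero output weights small enough that $|g|\le\frac12$ there. Then $f=g+q$ belongs to $\mathcal A_\rho$, and $g$ is stationary for $f$. Nikolskii's inequality gives $\|q\|_{L^2(dx/2)}\ge\rho^{-2k-2}/(4k+6)$. □

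**Part (b).** Put $w=10\sqrt k$. Since $\operatorname{erf}''(u)=-2u\operatorname{erf}'(u)$, the space $T$ is spanned by $1$ and the functions $\operatorname{erf}^{(i)}(wx+b_j)$ with $i=0,1,2$.

Take Hermite divided differences in the bias, using each $b_j$ three times. As the distinct biases tend to zero, this gives a basis of $T$ that converges uniformly on $\Omega$ to a basis of

$$T_0=\operatorname{span}\{1,\ \operatorname{erf}^{(i)}(wx):0\le i<3k\}.$$

It therefore suffices to prove $\operatorname{dist}_{C^0}(x,T_0)>\frac16$.

Every $v\in T_0$ has $v'=p\,e^{-w^2x^2}$ with $\deg p<3k$. Let $P=\max_{[-1/4,1/4]}|p|$. Markov's inequality gives $|p'|\le36k^2P$ on that interval. So $|p|\ge P/2$, with constant sign, on a subinterval of length $1/(72k^2)$. Integrating $v'$ over it yields

$$P\le288k^2e^{w^2/16}\|v\|_\infty.$$

Bernstein's inequality gives $|p|\le8^{3k}P$ on $[\frac12,1]$. Therefore

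$$|v(1)-v(\tfrac12)|\le144k^2\,512^k\,e^{-3w^2/16}\|v\|_\infty\le\tfrac1{10}\|v\|_\infty.$$

If $d=\|x-v\|_\infty$, then $\frac12-2d\le(1+d)/10$. Hence $d\ge\frac4{21}>\frac16$. □

**Part (c).** We construct a function $\chi$ that is orthogonal to the derivative of every element of $T$. Below, $C$ denotes absolute constants.

**Step 1: the test function.** Put $t_j=(j-\frac12)h$, $d=h/8$ and $\beta=2\gamma^2d$, so that $\beta h=\lambda^2/4$. Define coefficients $c_l$ by

$$\Pi(t)=\prod_{j=1}^n\big(1-e^{\beta(t-t_j)}\big)^4\big(1-e^{-\beta(t+t_j)}\big)^4=\sum_{|l|\le4n}c_le^{l\beta t},$$

and set

$$\chi(x)=e^{\gamma^2x^2}\sum_{|l|\le4n}c_l\,\mathbf 1_{\{|x-ld|<d/2\}}.$$

The support of $\chi$ lies in $(-1,1)$. Direct integration gives

$$U(t):=\int\chi(x)e^{-\gamma^2(x-t)^2}dx=e^{-\gamma^2t^2}\,\Pi(t)\int_{-d/2}^{d/2}e^{2\gamma^2tx}dx.$$

This function vanishes to fourth order at every center $\pm t_j$. For $v\in T$, the derivative $v'$ is a sum of polynomials of degree at most two times the Gaussians at those centers. Hence $\int v'\chi=0$. Integrating by parts, with $\operatorname{Var}$ denoting total variation,

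$$\int\chi=\int(x-v)'\chi\le\|x-v\|_\infty\operatorname{Var}(\chi).\tag{11}$$

**Step 2: its integral.** We have $U(t)\ge d\,e^{-\gamma^2t^2}\Pi(t)\ge0$. For $|t|\le h/4$, the inequalities $t_j\pm t\ge jh/4$ give

$$\Pi(t)\ge\prod_{j\ge1}\big(1-e^{-j\lambda^2/16}\big)^8\ge e^{-64\pi^2/(3\lambda^2)}.$$

Here we used $-\sum_{j\ge1}\log(1-e^{-ja})\le\pi^2/(6a)$, which follows by comparison with an integral. Since $\lambda\le1$,

$$\int\chi=\frac\gamma{\sqrt\pi}\int U\ge h\,e^{-C/\lambda^2}.\tag{12}$$

**Step 3: its variation.** Let $\Pi^+$ be the product defining $\Pi$ with each factor $1-e^{u}$ replaced by $1+e^{u}$. Then $|c_l|e^{l\beta t}\le\Pi^+(t)$ for real $t$. The functions $s\mapsto\log(1+e^{\beta(\pm t-s)})$ are positive and convex, so the midpoint inequality gives

$$\log\Pi^+(t)\le\frac4{\beta h}J(\beta t),\qquad J(u)=\int_0^\infty\big[\log(1+e^{u-s})+\log(1+e^{-u-s})\big]ds.$$

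Since $J'(u)=u$ and $J(0)=\pi^2/6$,

$$\log\Pi^+(t)\le\frac{\gamma^2t^2}2+\frac{8\pi^2}{3\lambda^2}.$$

Taking $t=2ld$ gives $|c_l|\le e^{8\pi^2/(3\lambda^2)}e^{-2\gamma^2l^2d^2}$.

On the $l$-th cell, $x^2\le\frac32l^2d^2+d^2$. The variation of the $l$-th summand of $\chi$ is at most four times its maximum modulus. Using $\gamma d=\lambda/8$, we obtain

$$\operatorname{Var}(\chi)\le4e^{8\pi^2/(3\lambda^2)}\sum_{l\in\mathbb Z}e^{\lambda^2/64-\lambda^2l^2/128}\le e^{C/\lambda^2}.$$

Combining this with (11) and (12) proves the bound. □
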